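# An Exact Condition for Log-Linear Social Learning over Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents who pool beliefs by the log-linear rule, with an arbitrary sequence of row-stochastic weight matrices. We give a condition on the matrices that is necessary and sufficient to guarantee almost sure learning. It assumes no connectivity, balance or lower bound on the weights. For agents with increasing self-confidence, we then determine exactly how fast the weights on neighbors may decay. With $n$ agents, $B$-strongly connected graphs and weights of order $k^{-\alpha}$, learning is guaranteed if and only if $\alpha<1+\frac1{2(n-1)}$. For well-specified models, the exact range is $\alpha\le1+\frac1{n-1}$. The earlier condition for such graphs was $\alpha<1/B$.

## I. INTRODUCTION

In non-Bayesian social learning, each member of a network combines private observations with the current beliefs of its neighbors [1], [2]. No agent needs to be able to identify the state of the world alone. Whether all agents eventually identify it depends on how much they listen to each other.

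DeMarzo, Vayanos and Zwiebel [3] and Wang [4] studied agents whose weights on their neighbors vanish with time. For log-linear pooling with weights of order $\lambda_k$, Molavi, Tahbaz-Salehi and Jadbabaie [2] proved learning on strongly connected networks when $k\lambda_k\to\infty$, and showed that faster polynomial decay can prevent it on large networks. The recent extension to heterogeneous rules in [5] keeps the hypothesis $k\lambda_k\to\infty$. Uribe and Jadbabaie [6] allowed graphs that are connected only over windows of $B$ steps. Their main theorem asserts learning when
$$\lim_{k\to\infty}k\prod_{s=kB}^{(k+1)B-1}\lambda_s=\infty.\tag{1}$$

Rahimian and Jadbabaie [7, Sec. 3.2] considered summable weights for a rule with non-stochastic matrices on a fixed graph. They gave a sufficient condition and a different necessary one, both built from the symmetric sums that reappear in Theorem 2 below. Long gaps in communication were treated in [8] for arithmetic pooling and in [9] for a minimum rule.

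In this paper, we characterize log-linear learning for every sequence of row-stochastic matrices. Each agent must accumulate unbounded evidence, and there must be few separate occasions on which noise can cheaply offset that evidence. From this criterion we derive the exact conditions on $\{\lambda_k\}$ for each number of agents. They allow summable weights, and they come with the asymptotic speed of learning. Our results also correct [6] in two respects: its converse does not hold, and its main theorem needs a regularity assumption on $\{\lambda_k\}$.

We use two ideas from probability theory. Reducing a matrix-normalized strong law to finitely many sequences of blocks is due to Buldygin and Solntsev [10]. Estimating a weighted sum by splitting its coefficients into an $\ell_1$ part and an $\ell_2$ part follows Montgomery-Smith [11]. We prove the versions that we need.

Section II describes the model and states the results. Section III proves sufficiency, and Section IV proves necessity. Section V gives the exact condition for conflicting hypotheses. Section VI contains two examples, and Section VII lists open questions.

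***Notation:*** Superscripts index agents and subscripts index time. An interval is a nonempty set of consecutive positive integers, finite unless stated otherwise. We write $\mathbf 1_S$ for the indicator vector of $S$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\sigma_q$ for the $q$-th largest singular value. Inequalities between vectors or matrices are entrywise.

## II. PROBLEM FORMULATION AND RESULTS

Let $V=\{1,\dots,n\}$ with $n\ge2$. At time $k\ge1$, agent $i$ observes $X^i_k\sim P^i$, independently over time and agents. It has a family $\{P^i_\theta:\theta\in\Theta\}$ with mass functions $p^i_\theta$, and a positive prior $\mu^i_0$ on $\Theta$. The set $\Theta$ and the signal alphabets are finite, and all distributions have full support. We call these data a *model*.

Let $\Theta^*\ne\Theta$ be the set of minimizers of $\sum_iD_{KL}(P^i\|P^i_\theta)$. Given deterministic row-stochastic matrices $T_k$, the beliefs follow
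$$\mu^i_{k+1}(\theta)\propto p^i_\theta(X^i_{k+1})\prod_{j=1}^n\mu^j_k(\theta)^{[T_k]_{ij}}.\tag{2}$$
The agents *learn* if $\mu^i_k(\theta)\to0$ almost surely (a.s.) for all $i\in V$ and $\theta\notin\Theta^*$. Until Section V we exclude conflicts, as in the main theorem of [6].

**Assumption 1.** Some hypothesis minimizes $D_{KL}(P^i\|P^i_\theta)$ for all agents simultaneously.

Then every element of $\Theta^*$ has this property. For a pair $\theta^*\in\Theta^*$, $\theta\notin\Theta^*$, define
$$\varphi^i_k=\log\frac{\mu^i_k(\theta^*)}{\mu^i_k(\theta)},\qquad L^i_k=\log\frac{p^i_{\theta^*}(X^i_k)}{p^i_\theta(X^i_k)},\qquad h_i=\mathbb EL^i_k\ge0.$$
The *type* of the pair is $(S,U)$, where
$$S=\{i:h_i>0\},\qquad U=\{i:P^i_\theta\ne P^i_{\theta^*}\}.$$
We have $\emptyset\ne S\subseteq U$. Agents in $S$ supply evidence, and agents in $U\setminus S$ supply only noise. A model is *well specified* if $P^i=P^i_{\theta^*}$ for all $i$ and all $\theta^*\in\Theta^*$. In that case Assumption 1 holds and $U=S$.

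Let $\Phi(k,t)=T_{k-1}\cdots T_t$, with $\Phi(t,t)=I$, and put
$$W_k=\mathbf 1+\sum_{t=1}^k\Phi(k,t)\mathbf 1_S,\qquad H_k=\sum_{t=1}^k\Phi(k,t)h.$$
Thus $W^i_k-1$ is the total weight that agent $i$ gives to informative signals, and $H^i_k$ lies between two positive constant multiples of it.

**Definition 1.** For $\varepsilon>0$ and an interval $J=[s,t]$, the *energy* $E_\varepsilon(J)$ is the minimum of $\sum b_{rj}^2$ over all $b\in[0,1]^{J\times U}$ such that
$$\sum_{r\in J}\sum_{j\in U}[\Phi(t,r)]_{ij}\,b_{rj}\ge\varepsilon W^i_t\quad\text{for some }i\in V.$$
It is infinite if there is no such $b$. We denote by $N_\varepsilon(m)$ the supremum of the number of pairwise disjoint intervals with $E_\varepsilon(J)\le m$.

The energy is the cost of biasing the signals in $J$ enough to offset a fraction $\varepsilon$ of some agent's evidence. Both $W_k$ and $N_\varepsilon$ depend only on $\{T_k\}$ and $(S,U)$. Our main result is the following.

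**Theorem 1.** *Let $\{T_k\}$ be any sequence of row-stochastic matrices, and let $\emptyset\ne S\subseteq U\subseteq V$. The following are equivalent.*

*(a) We have*
$$\lim_{k\to\infty}\min_iW^i_k=\infty\qquad\text{and}\qquad\lim_{m\to\infty}\frac{\log(1+N_\varepsilon(m))}{m}=0\quad\forall\varepsilon>0.\tag{3}$$

*(b) For every model satisfying Assumption 1 and every pair of type $(S,U)$, $\mu^i_k(\theta)\to0$ a.s. for all $i$.*

*(c) For every such model and pair, $H^i_k\to\infty$ and $\varphi^i_k/H^i_k\to1$ a.s. for all $i$.*

*(d) The conclusion of (c) holds for at least one such model and pair.*

We next specialize to the networks of [6].

**Assumption 2.** The graphs $\mathcal G_k=(V,\mathcal E_k)$ are $B$-strongly connected: their union over each block $\{rB,\dots,(r+1)B-1\}$ is strongly connected. Moreover, $\lambda_k\in(0,1)$, and there are $\underline a,\bar a\in(0,1)$ such that
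$$[T_k]_{ii}\ge1-\bar a\lambda_k\ \text{ for all }i,\qquad[T_k]_{ij}\ge\underline a\lambda_k\ \text{ for }(j,i)\in\mathcal E_k,\ j\ne i.$$

**Assumption 3.** Either $B=1$ or $\sup_k\lambda_{k+1}/\lambda_k<\infty$.

Every nonincreasing sequence satisfies Assumption 3. This assumption is absent from [6], but Section VI shows that (1) does not guarantee learning without it.

Put $d=n-1$ and
$$\Lambda(t,k)=\sum_{s=t}^{k-1}\lambda_s,\qquad e(t,k)=\sum_{t\le s_1<\dots<s_d<k}\lambda_{s_1}\cdots\lambda_{s_d},\qquad G_k=\sum_{t=1}^k\min\{1,e(t,k)\}.$$

**Theorem 2.** *Fix $n$, $B$ and $\{\lambda_k\}$ satisfying Assumption 3. Consider all row-stochastic sequences that satisfy Assumption 2 for some graphs and constants.*

*(a) The agents learn for every such sequence and every well-specified model if and only if $G_k\to\infty$, or equivalently*
$$\sum_{1\le s_1<\dots<s_d}s_1\,\lambda_{s_1}\cdots\lambda_{s_d}=\infty.\tag{4}$$

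*(b) They learn for every such sequence and every model satisfying Assumption 1 if and only if*
$$\sum_{l\ge0}\exp\left(-\gamma\,2^{-l}G_{2^l}^2\right)<\infty\qquad\forall\gamma>0.\tag{5}$$

*When the respective condition holds, $\liminf_k\varphi^i_k/G_k>0$ a.s., and the order $G_k$ cannot be improved.*

**Corollary 3.** *For $\lambda_k=(k+2)^{-\alpha}$ with $\alpha>0$, condition (4) holds exactly when $\alpha\le1+1/d$, and (5) holds exactly when $\alpha<1+1/(2d)$.*

*Proof.* Let $\beta=(\alpha-1)d$. For $k\ge nt$, the terms with $qt\le s_q<(q+1)t$ show that $e(t,k)$ is at least a positive constant times $t^{-\beta}$. For $\alpha>1$, we also have $e(t,k)\le\Lambda(t,\infty)^d=O(t^{-\beta})$. Hence $G_k$ has order $k$, $k^{1-\beta}$, $\log k$ or $1$, according as $\beta\le0$, $0<\beta<1$, $\beta=1$ or $\beta>1$. Both claims follow. ∎

The same computation shows that $G_k$ has order $k$ whenever $\liminf k\lambda_k>0$, so (1) implies (5). The sequence $\lambda_k=1/(k+2)$ gives learning for all $n$ and $B$, although the limit in (1) is finite. The converse stated in [6] is therefore incorrect.

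## III. CONSISTENCY OF SOCIAL LEARNING WITH ARBITRARY WEIGHTS

This section proves the sufficiency statements. We first normalize the noise.

For $j\in U$, the variable $L^j_t$ is not constant, because $P^j_\theta$ and $P^j_{\theta^*}$ are distinct probability distributions. Choose $\omega>0$ so that $\zeta^j_t=(L^j_t-h_j)/\omega$ lies in $[-1,1]$. These variables are independent and centered. They vanish for $j\notin U$, and for $j\in U$ their variance is at least $\nu^2$, for some $\nu\in(0,1]$.

With $D_k=\operatorname{diag}(W_k)$, define
$$Q(k,t)=D_k^{-1}\Phi(k,t)D_t,\qquad u_t=D_t^{-1}\zeta_t,\qquad z(s,k)=\sum_{r=s}^kQ(k,r)u_r,$$
and write $z_k=z(1,k)$. Taking logarithms in (2) gives $\varphi_{k+1}=T_k\varphi_k+L_{k+1}$, so
$$\varphi^i_k=[\Phi(k,0)\varphi_0]_i+H^i_k+\omega W^i_kz^i_k.\tag{6}$$
The first term is bounded. Hence, if $W^i_k\to\infty$, then $\varphi^i_k/H^i_k\to1$ exactly when $z^i_k\to0$.

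The definition of $W_k$ gives
$$\Phi(k,t)W_t\le W_k\qquad(k\ge t).\tag{7}$$
Thus $\min_iW^i_k$ is nondecreasing. Also, $Q(k,t)$ is nonnegative with row sums at most one, so $\|Q(k,t)\|\le K:=\sqrt n$.

For an interval $J=[s,t]$, put
$$M(J)=\max_{k\in J}\Big\|\sum_{r=s}^kQ(t,r)u_r\Big\|.$$
The first lemma is deterministic. It controls $z_k$ at all times through these ordinary partial sums.

**Lemma 4.** *Suppose $\min_iW^i_k\to\infty$. There is a family $\mathcal F$, depending only on $Q$, which is a union of $n$ partitions of the positive integers into intervals and has the following property. For any vectors $\{u_t\}$, if $\{J\in\mathcal F:M(J)>\varepsilon\}$ is finite for each $\varepsilon>0$, then $z_k\to0$.*

*Proof.* Write $R([s,t])=\max_{s\le k\le t}\|z(s,k)\|$. Suppose that a finite or infinite interval starting at $s$ is cut into consecutive pieces $J_l=[s_l,s_{l+1}-1]$. Put
$$A_l=Q(s_{l+1},s_l),\qquad y_l=\sum_{r=s}^{s_l-1}Q(s_l,r)u_r.$$
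Then $y_1=0$, and $z(s,k)=Q(k,s_l)y_l+z(s_l,k)$ for $k\in J_l$. Consequently,
$$\|y_{l+1}\|\le\|A_ly_l\|+KR(J_l),\qquad\max_{k\in J_l}\|z(s,k)\|\le K\|y_l\|+R(J_l).\tag{8}$$

We prove the following claim by downward induction on $q\in\{1,\dots,n\}$.

*Claim. For each $\rho>0$ there is $C=C(n,q,\rho)$ such that every $J=[s,t]$ with $\sigma_q(Q(t,s))\ge\rho$ satisfies $R(J)\le C\max_{J'\in\mathcal F_J}M(J')$. Here $\mathcal F_J$ is a union of $n-q+1$ partitions of $J$ into intervals, and does not depend on $\{u_t\}$.*

Let $\tau=\rho/K$. Since $Q(t,s)=Q(t,k)Q(k,s)$, we have $\sigma_q(Q(t,k))\ge\tau$ for all $k\in J$. If $q=n$, this gives $\tau\|z(s,k)\|\le\|Q(t,k)z(s,k)\|\le M(J)$, and we take $\mathcal F_J=\{J\}$.

Now let $q<n$, and set $\eta=(2+4K^2/\tau)^{-1}$. Starting from $s_1=s$, let $s_{l+1}$ be the first $k\in(s_l,t]$ with $\sigma_{q+1}(Q(k,s_l))<\eta$. If there is none, end the current piece at $t$. The claim for $(q+1,\eta)$ applies to every piece.

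Consider a piece $J_l$ other than the last. Truncating the singular value decomposition gives $A_l=A'+A''$, with $\operatorname{rank}A'\le q$, $\|A'\|\le K$ and $\|A''\|\le\eta$. Let $F=Q(t,s_{l+1})$, so that $FA_l=Q(t,s_l)$. Then
$$\sigma_q(FA')\ge\tau-K\eta\ge\tau/2.$$
Hence $FA'$ and $A'$ both have rank $q$, and they have the same kernel. Projecting onto the orthogonal complement of this kernel shows that $\|A'y\|\le(2K/\tau)\|FA'y\|$ for all $y$. Since $\|FA_ly_l\|\le M(J)$, we obtain
$$\|A_ly_l\|\le\eta\|y_l\|+\frac{2K}\tau\big(M(J)+K\eta\|y_l\|\big)=\frac12\|y_l\|+\frac{2K}\tau M(J).$$
By (8), it follows that
$$R(J)\le\frac{4K^2}\tau M(J)+(2K^2+1)\max_lR(J_l).$$
Concatenate the $n-q$ partitions of the pieces, and add the partition $\{J\}$. This proves the claim.

Finally, cut the positive integers by letting $s_1=1$ and taking $s_{l+1}$ to be the first $k>s_l$ with $\|Q(k,s_l)\|<1/2$. Such a time exists because $[Q(k,t)]_{ij}\le W^j_t/W^i_k$. Apply the claim with $q=1$ and $\rho=1/2$ to each piece, and concatenate the partitions to obtain $\mathcal F$. The hypothesis on $M$ gives $R(J_l)\to0$. Since $\|A_l\|<1/2$, (8) yields $y_l\to0$ and then $z_k\to0$. ∎

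The next lemma bounds $M(J)$ in terms of the energy. For $J=[s,t]$ and a given agent $i$, we use the coefficient vector
$$p_{rj}=[\Phi(t,r)]_{ij}/W^i_t,\qquad r\in J,\ j\in U.\tag{9}$$

**Lemma 5.** *For every interval $J$ and every $\varepsilon>0$,*
$$\mathbb P\big(M(J)>2\varepsilon\sqrt n\big)\le2n\,e^{-E_\varepsilon(J)/2}.$$

*Proof.* The $i$-th coordinates of the sums in $M(J)$ are partial sums of $\sum p_{rj}\zeta^j_r$. If $\|p\|_1<\varepsilon$, their absolute values are below $\varepsilon$.

Otherwise, by continuity there is $\tau>0$ such that $b_{rj}=\min\{1,\tau p_{rj}\}$ satisfies $\langle p,b\rangle=\varepsilon$. Then $E_\varepsilon(J)\le\|b\|^2\le\tau\varepsilon$. Write $p=p'+p''$, where $p'$ consists of the entries with $\tau p_{rj}\ge1$. We have
$$\|p'\|_1+\tau\|p''\|^2=\varepsilon.$$
Thus $p'$ contributes at most $\varepsilon$ to the absolute value of any partial sum. By the maximal form of Hoeffding's inequality, the contribution of $p''$ ever exceeds $\varepsilon$ in absolute value with probability at most
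$$2\exp\Big(-\frac{\varepsilon^2}{2\|p''\|^2}\Big)\le2e^{-\tau\varepsilon/2}\le2e^{-E_\varepsilon(J)/2}.$$
A union bound over $i$ finishes the proof. ∎

*Proof of Theorem 1, (a)⇒(c)⇒(b).* The intervals of a partition are disjoint, so (3) gives
$$\sum_{J\in\mathcal F}e^{-E_\varepsilon(J)/2}\le n\sum_{m\ge1}N_\varepsilon(m)e^{-(m-1)/2}<\infty.$$
Apply Lemma 5 and the Borel–Cantelli lemma for $\varepsilon=1,1/2,1/3,\dots$. The hypothesis of Lemma 4 then holds a.s., so $z_k\to0$ a.s., and (6) gives (c). Statement (b) follows from (c) because $\mu^i_k(\theta)\le e^{-\varphi^i_k}$. ∎

To apply this result, we need simple bounds on $N_\varepsilon$.

**Lemma 6.** *Let $g_l=2^{-l}\min_i(W^i_{2^l})^2$. Then*
$$N_\varepsilon(m)\le\sum_{l\ge0}\Big\lfloor\frac{2m}{\varepsilon^2g_l}\Big\rfloor.\tag{10}$$
*If $U=S$, then also*
$$N_\varepsilon(m)\le\#\big\{r\ge1:\min_{j\in S}W^j_r\le m/\varepsilon^2\big\}.\tag{11}$$

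*Proof.* Let $J=[s,t]$ have $E_\varepsilon(J)\le m$. By the Cauchy–Schwarz inequality, the vector (9) of some agent $i$ satisfies $\varepsilon^2\le m\|p\|^2$.

The rows of $\Phi$ are stochastic, so $\|p\|^2\le|J|/(W^i_t)^2$. If $2^l\le t<2^{l+1}$, it follows that $|J|\ge\varepsilon^22^lg_l/m$. At most $2m/(\varepsilon^2g_l)$ disjoint intervals this long fit in $[1,2^{l+1}]$. This proves (10).

If $U=S$, then $\|p\|_1\le1$, so some $p_{rj}$ is at least $\varepsilon^2/m$. By (7), $p_{rj}\le1/W^j_r$. Hence $J$ contains a time counted in (11). ∎

In particular, (3) holds on any network if $\min_iW^i_k/\sqrt{k\log\log k}\to\infty$. When $U=S$, it is enough that $W^i_k\to\infty$ for all $i$ and $W^j_k/\log k\to\infty$ for $j\in S$.

The last lemma estimates influence under decaying weights. It does not require stochastic matrices.

**Lemma 7.** *Let nonnegative matrices $\{T_k\}$ satisfy Assumptions 2 and 3. There is $c\in(0,1)$ such that, whenever $k\ge t\ge nB$ and $\Lambda(t,k)\le2d+1$,*
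$$[\Phi(k,t)]_{ii}\ge c,\qquad[\Phi(k,t-nB)]_{ij}\ge c\,e(t,k)\qquad\forall i,j.$$
*Moreover, $e(t,k)\ge1$ whenever $\Lambda(t,k)\ge2d$.*

*Proof.* The diagonal bound follows from $1-\bar a\lambda\ge(1-\bar a)^\lambda$ for $\lambda\in[0,1]$.

Let $A_s$ be the zero-one matrix with ones on the diagonal and at the positions $(i,j)$ with $(j,i)\in\mathcal E_s$. With $C=\underline a-\log(1-\bar a)$, Assumption 2 gives
$$T_s\ge e^{-C\lambda_s}(I+\underline a\lambda_sA_s).$$
Let $m_r$ be the minimum of $\lambda_s$ over block $r$, and let $\hat A_r$ be the sum of $A_s$ over that block. The product of the matrices $I+\underline a\lambda_sA_s$ over the block is at least $I+\underline am_r\hat A_r$.

Each $\hat A_r$ is an irreducible nonnegative integer matrix with positive diagonal. It enlarges the support of any nonzero nonnegative vector whose support is not yet $V$. Hence any product of $d$ such matrices has all entries at least one. Expanding the product over blocks, we get
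$$[\Phi(k,t-nB)]_{ij}\ge e^{-C(2d+1+nB)}\,\underline a^d\sum_{r_1<\dots<r_d}m_{r_1}\cdots m_{r_d},$$
where the sum is over blocks contained in $\{t-nB,\dots,k-1\}$.

If $B=1$, this sum is at least $e(t,k)$. Otherwise, let $\kappa\ge1$ bound $\lambda_{s+1}/\lambda_s$. Map each tuple $s_1<\dots<s_d$ in $e(t,k)$ to the blocks $r_q=\lfloor s_q/B\rfloor-n+q$. These indices increase strictly, and the map is at most $B^d$-to-one. Block $r_q$ lies between times $s_q-nB$ and $s_q$, so $m_{r_q}\ge\kappa^{-nB}\lambda_{s_q}$. The sum is therefore at least $(B\kappa^{nB})^{-d}e(t,k)$.

Finally, if $\Lambda(t,k)\ge2d$, we can greedily select $d$ consecutive groups of times in $\{t,\dots,k-1\}$, each with $\lambda$-sum in $[1,2)$. The terms with one index from each group give $e(t,k)\ge1$. ∎

*Proof of Theorem 2, sufficiency.* For all $k\ge t\ge nB$, we have
$$[\Phi(k,t-nB)]_{ij}\ge c\min\{1,e(t,k)\},\tag{12}$$
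$$[\Phi(k,t)]_{jj}+[\Phi(k,t-nB)]_{jj}\ge c.\tag{13}$$
If $\Lambda(t,k)\le2d+1$, both follow from Lemma 7. Otherwise, apply that lemma at the first $k'$ with $\Lambda(t,k')\ge2d$. All entries of $\Phi(k',t-nB)$ are at least $c$, and left multiplication by row-stochastic matrices preserves this bound.

Summing over $nB<t\le k$ and using $W^i_k\ge1$, we find $c'>0$ such that
$$W^i_k\ge c'G_k\quad(i\in V),\qquad W^j_k\ge c'k\quad(j\in S).\tag{14}$$

(a) The series (4) equals $\sum_{t\ge1}e(t,\infty)$, while $G_k$ increases to $\sum_{t\ge1}\min\{1,e(t,\infty)\}$. If the latter sum is finite, then $e(t,\infty)<1$ for large $t$. Lemma 7 then gives $\sum\lambda_s<\infty$, so every $e(t,\infty)$ is finite and the series (4) converges. The reverse implication is immediate, so (4) is equivalent to $G_k\to\infty$.

If $G_k\to\infty$ and $U=S$, then (14) and (11) give $\min_iW^i_k\to\infty$ and $N_\varepsilon(m)=O(m)$. Hence (3) holds.

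(b) Let $\chi(m)=\#\{l:2^{-l}G_{2^l}^2\le m\}$. The series (5) lies between $\sup_m\chi(m)e^{-\gamma m}$ and $\sum_{m\ge1}\chi(m)e^{-\gamma(m-1)}$. Thus (5) is equivalent to
$$\log(1+\chi(m))=o(m).\tag{15}$$
Under (15), (14) gives $g_l\to\infty$. In particular, $\min_iW^i_k\to\infty$ and $\inf_lg_l>0$. By (10), $N_\varepsilon(m)\le Cm\,\chi(Cm)$ for a constant $C$ depending on $\varepsilon$. Hence (3) holds for every type.

In both cases, Theorem 1(c) and (14) give learning and $\liminf_k\varphi^i_k/G_k>0$ a.s. ∎

## IV. CONVERSE RESULTS FOR THEOREMS 1 AND 2

We now show that none of the conditions can be weakened. The main step is a lower bound that complements Lemma 5.

**Lemma 8.** *For $J=[s,t]$, $\varepsilon>0$ and $\gamma\in(0,1]$,*
$$\mathbb P\Big(\|z(s,t)\|_\infty\ge\frac{\gamma\nu^3\varepsilon}4\Big)\ge\frac{\nu^4}{12}\,e^{-\gamma^2E_\varepsilon(J)}.$$

*Proof.* We may assume that the energy is finite. Let $b$ and $i$ attain it, and let $p$ be as in (9). Put $Y=\sum p_{rj}\zeta^j_r=[z(s,t)]_i$ and $\delta=\gamma\nu^2\varepsilon/2$.

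Suppose first that $\|p\|^2\le\delta^2/2$. The function $f=\prod(1+\gamma b_{rj}\zeta^j_r)$ is a probability density with respect to $\mathbb P$, and $\mathbb Ef^2\le e^{\gamma^2E_\varepsilon(J)}$. Under this density the $\zeta^j_r$ remain independent. The mean of $Y$ is then at least $\gamma\nu^2\langle p,b\rangle\ge2\delta$, and its variance is at most $\|p\|^2$. The Chebyshev and Cauchy–Schwarz inequalities give
$$\frac14\le\big(\mathbb E[f\,1_{\{Y\ge\delta\}}]\big)^2\le e^{\gamma^2E_\varepsilon(J)}\,\mathbb P(Y\ge\delta).$$

Suppose instead that $\|p\|^2>\delta^2/2$. We have $\mathbb EY^2\ge\nu^2\|p\|^2$ and $\mathbb EY^4\le3\|p\|^4$. The Paley–Zygmund inequality gives
$$\mathbb P(|Y|\ge\nu\delta/2)\ge\mathbb P\big(Y^2\ge\tfrac12\mathbb EY^2\big)\ge\nu^4/12.$$
Since $\nu\le1$, the lemma follows in both cases. ∎

*Proof of Theorem 1, (b)⇒(d).* Take two hypotheses, uniform priors, and signals uniform on $\{-1,1\}$. For $\delta\in(0,1)$, let
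$$\eta=-\tfrac12\log(1-\delta^2),\qquad\omega=\tfrac12\log\frac{1+\delta}{1-\delta}.$$
Choose the likelihoods as follows.

- For $i\in S$, let $p^i_{\theta^*}(x)=1/2$ and $p^i_\theta(x)=(1-\delta x)/2$. Then $L^i_k=\eta+\omega X^i_k$.
- For $i\in U\setminus S$, let $p^i_{\theta^*}(x)\propto e^{\omega x/2}$ and $p^i_\theta(x)\propto e^{-\omega x/2}$. Then $L^i_k=\omega X^i_k$.
- For $i\notin U$, let both likelihoods be uniform.

This model satisfies Assumption 1, and the pair has type $(S,U)$. Equation (6) becomes
$$\varphi^i_k=\eta(W^i_k-1)+\omega W^i_kz^i_k,$$
where the process $\{z_k\}$ is symmetric in law and does not depend on $\delta$.

By (b), $\varphi^i_k\to\infty$ a.s. Symmetry gives $\mathbb P(\varphi^i_k\le\eta W^i_k)\ge1/2$, so $W^i_k\to\infty$. Also, $\liminf_kz^i_k\ge-\eta/\omega$ a.s. Since $\eta/\omega\to0$ as $\delta\to0$, we get $\liminf_kz^i_k\ge0$ a.s. By symmetry, $z_k\to0$ a.s., which proves (d). ∎

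*Proof of Theorem 1, (d)⇒(a).* By (d) and (6), $\min_iW^i_k\to\infty$ and $z_k\to0$ a.s. Fix $\varepsilon>0$ and $\gamma\in(0,1]$, and put $\beta=\gamma\nu^3\varepsilon/4$. Choose $k_0\ge1$ such that, with probability at least $1/2$, $\|z_k\|_\infty<\beta/2$ for all $k\ge k_0$. On this event,
$$\|z(s,t)\|_\infty=\|z_t-Q(t,s-1)z_{s-1}\|_\infty<\beta\qquad\text{for all }t\ge s>k_0.$$

Take $N$ disjoint intervals of energy at most $m$. At least $N-k_0$ of them start after $k_0$, and their vectors $z(s,t)$ are independent. Lemma 8 yields
$$\frac12\le\exp\Big(-(N-k_0)\frac{\nu^4}{12}e^{-\gamma^2m}\Big).$$
Hence $N_\varepsilon(m)\le k_0+12\nu^{-4}e^{\gamma^2m}$ for every $m$. Since $\gamma$ is arbitrary, (3) follows. ∎

*Proof of Theorem 2, necessity.* Use the fixed directed cycle $1\to2\to\dots\to n\to1$. Each agent gives weight $\lambda_k/2$ to its predecessor and the rest to itself. Let $S=\{1\}$.

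The entry $[\Phi(k,t)]_{n1}$ is at most the probability of at least $d$ successes in independent trials with probabilities $\lambda_s/2$, $t\le s<k$. By a union bound, this is at most $\min\{1,e(t,k)\}$. Thus
$$W^n_k\le1+G_k.$$
Together with Theorem 1(c), this shows that the order $G_k$ is optimal.

If $G_k$ is bounded, take a well-specified model with two hypotheses and $U=S=\{1\}$. Then $|\varphi^n_k|$ is at most a constant times $W^n_k$, so agent $n$ does not learn. This proves necessity in (a), and in (b) when $G_k$ is bounded.

Now suppose that $G_k\to\infty$ and that (5) fails. Take $U=\{1,n\}$ and $J_l=[2^{l-1}+1,2^l]$. Summing (13) over $2^{l-1}+nB<t\le2^l$ gives, for large $l$,
$$\sum_{r\in J_l}[\Phi(2^l,r)]_{nn}\ge c\,2^{l-3}.$$
On $J_l$, set $b_{rn}=2^{-l}G_{2^l}\le1$ and $b_{r1}=0$. For large $l$, the sum in Definition 1 with $i=n$ is at least $cG_{2^l}/8\ge cW^n_{2^l}/16$. Therefore $E_{c/16}(J_l)\le2^{-l}G_{2^l}^2$.

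It follows that $N_{c/16}(m)\ge\chi(m)-l_0$ for a constant $l_0$. Since (15) fails, so does (3). Theorem 1 then provides a model satisfying Assumption 1 in which the agents do not learn. ∎

## V. SOCIAL LEARNING WITH CONFLICTING HYPOTHESES

Without Assumption 1, some $h_i$ may be negative, and we know only that $\sum_ih_i>0$. For this case, [6] states that (1) suffices for the push-sum rule of Nedić, Olshevsky and Uribe [12]. That rule uses column-stochastic matrices, sets $y_0=\mathbf 1$, and updates
$$y_{k+1}=T_ky_k,\qquad\mu^i_{k+1}(\theta)\propto\Big(p^i_\theta(X^i_{k+1})\prod_j\mu^j_k(\theta)^{[T_k]_{ij}y^j_k}\Big)^{1/y^i_{k+1}}.\tag{16}$$
Lemma 7 leads to the exact condition here as well.

**Theorem 9.** *Fix $n$, $B$ and $\{\lambda_k\}$ satisfying Assumption 3. Under (16), the agents learn for every model and every column-stochastic sequence satisfying Assumption 2 if and only if*
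$$\lim_{k\to\infty}\Lambda(\lceil\rho k\rceil,k)=\infty\qquad\forall\rho\in(0,1).\tag{17}$$
*For nonincreasing $\{\lambda_k\}$, this is equivalent to $k\lambda_k\to\infty$.*

*Proof.* We have $0<y^i_k\le n$. The variables $\psi^i_k=y^i_k\varphi^i_k$ satisfy $\psi_{k+1}=T_k\psi_k+L_{k+1}$. All entries of $\Phi$ lie in $[0,1]$, so Hoeffding's inequality and the Borel–Cantelli lemma give $\psi_k=H_k+o(k)$ a.s.

Assume (17), and let $\ell=2d+1+nB$. If $\Lambda(t,k)\ge\ell$, let $t'$ be the largest time with $\Lambda(t',k)\ge2d$. Then $t'-nB\ge t$ and $\Lambda(t'-nB,k)\le\ell$. By Lemma 7, all entries of $\Phi(k,t'-nB)$ are at least $c$. Repeating this step shows that $\Phi(k,t)$ begins, on the left, with $\lfloor\Lambda(t,k)/\ell\rfloor$ such factors.

Right multiplication by a column-stochastic matrix replaces the entries of a row by averages of them. If all entries of that matrix are at least $c$, the range of the row is multiplied by at most $1-c$. Each row of $\Phi(k,t)$ therefore has minimum at least $c$ and range at most $(1-c)^{\lfloor\Lambda(t,k)/\ell\rfloor}$. By (17), this range tends to zero uniformly in $t\le\rho k$. Hence
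$$\liminf_kH^i_k/k\ge\rho c\sum_jh_j-(1-\rho)\|h\|_1.$$
This is positive for $\rho$ close to one, so $\varphi^i_k\to\infty$ a.s.

Conversely, suppose that $\Lambda(\lceil\rho k\rceil,k)\le C$ for infinitely many $k$. Take
$$T_k=\Big(1-\frac{\lambda_k}2\Big)I+\frac{\lambda_k}{2n}\mathbf 1\mathbf 1^\top.$$
Use two hypotheses with $p^i_{\theta^*}(x)\propto e^{x/2}$ and $p^i_\theta(x)\propto e^{-x/2}$ on $\{-1,1\}$, so that $h_i=\mathbb EX^i_k$. Choose $h_1=-1/2$, $h_2=1/2+n\bar h$, and $h_i=0$ otherwise, where $\bar h>0$ is small. For those $k$,
$$H^1_k=k\bar h+(h_1-\bar h)\sum_{t=1}^k\prod_{s=t}^{k-1}\Big(1-\frac{\lambda_s}2\Big)\le k\big(\bar h-(1-\rho)2^{-C-1}\big).$$
If $\bar h$ is small enough, then $\mu^1_k(\theta)\to1$ a.s. along this subsequence.

For nonincreasing weights, the last assertion follows from $\Lambda(k,2k)\le k\lambda_k$ and $\Lambda(\lceil\rho k\rceil,k)\ge(k-\lceil\rho k\rceil)\lambda_k$. ∎

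## VI. ANALYSIS OF TWO EXAMPLES

In both examples there are two hypotheses, and $U=S=\{1\}$.

**Example 1: condition (1) alone does not imply learning.** Let $n=3$ and $B=2$. Put $\lambda_k=(k+2)^{-1/8}$ for even $k$, and $\lambda_k=(k+2)^{-3/4}$ for odd $k$. At even times, agents 1 and 2 listen to agent 3. At odd times, agent 3 listens to agent 2, and agent 2 listens to agent 1. Each active edge has weight $\gamma_k=\lambda_k/2$.

Assumption 2 holds and $\lambda_k\to0$. Since $k\lambda_{2k}\lambda_{2k+1}$ has order $k^{1/8}$, condition (1) holds too.

Let $u=W^1-W^3$ and $v=W^2-W^3$, both initially zero. One step maps $(u,v)$ to
$$\begin{cases}\big((1-\gamma_k)u+1,\ (1-\gamma_k)v\big),&k\text{ even},\\ \big(u+1-\gamma_kv,\ (1-2\gamma_k)v+\gamma_ku\big),&k\text{ odd}.\end{cases}$$
Both maps preserve $u\ge v\ge0$. Hence, for even $k$,
$$u_{k+2}\le(1-\gamma_k)u_k+2,\qquad v_{k+2}\le(1-\gamma_k)v_k+\gamma_{k+1}(u_k+1).$$
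A nonnegative sequence with $w_{k+2}\le(1-\gamma_k)w_k+O(k^{-b})$ along even $k$ is $O(k^{1/8-b})$. Indeed, a large multiple of $k^{1/8-b}$ satisfies the reverse inequality for all large $k$. This gives $u_k=O(k^{1/8})$, and then $v_k=O(k^{-1/2})$.

The quantity $W^3_k$ changes only at odd times, when it increases by $\gamma_kv_k=O(k^{-5/4})$. It is therefore bounded, and so is $\varphi^3_k$. Agent 3 never learns, although all hypotheses of [6, Theorem 1] hold. The proof there applies a uniform lower bound on the absolute probability sequence, which is known for weights bounded away from zero, to the decaying weights.

**Example 2: the second condition in (3) is essential.** Let $n=2$. Divide time into stages $l=0,1,\dots$, where stage $l$ consists of $r_l\ge1$ rounds of $2^l$ steps. At the first step of a stage, both agents adopt the belief of agent 1. At the first step of every other round, both adopt the belief of agent 2. At all remaining steps, $T_k=I$.

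After step $q$ of a round in stage $l$, we have $W^1=2^l+q$ and $W^2=2^l$. Thus $\min_iW^i_k\to\infty$. Since $\operatorname{Var}z^i_k\le1/W^i_k$, false beliefs vanish in probability for every choice of $\{r_l\}$.

Each round of stage $l$ has $E_{1/2}\le2^l$, as the choice $b\equiv1$ shows. Together with (11), this gives
$$N_{1/2}(2^l)\ge r_l,\qquad N_\varepsilon(m)\le\sum_{l:\,2^l\le m/\varepsilon^2}2^lr_l.$$
By Theorem 1, almost sure learning holds for all models of this type if and only if $\log r_l=o(2^l)$.

Now modify every round except the last of each stage, replacing each identity step by one in which both agents adopt the belief of agent 2. This changes each $W^i_k$ by a factor of at most two. However, $\varphi^i_k$ is now within a constant of a partial sum of one fixed subsequence of $\{L^1_t\}$, and the number of terms tends to infinity. The strong law gives learning for every $\{r_l\}$. Thus the order of growth of $W_k$ alone cannot decide almost sure learning.

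## VII. CONCLUSIONS AND FUTURE WORK

We characterized the sequences of row-stochastic matrices that guarantee almost sure log-linear learning, and showed that the log-belief ratios are then asymptotic to $H^i_k$. For increasing self-confidence, this gave exact conditions on the decay of the weights. When $\lambda_k=(k+2)^{-\alpha}$, they are as follows.

| Setting | Range in [6] | Exact range, for every $B$ |
|---|---|---|
| Well-specified models | $\alpha<1/B$ | $\alpha\le1+\frac1{n-1}$ |
| Models without conflict | $\alpha<1/B$ | $\alpha<1+\frac1{2(n-1)}$ |
| All models, rule (16) | $\alpha<1/B$ | $\alpha<1$ |

Two problems are left open. When the second condition in (3) fails, Theorem 1 shows that learning fails in some model, but it does not identify all such models. Our proofs also use deterministic weights, and we do not know the corresponding criterion when self-confidence depends on the observed signals.
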